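# On the size of branch-and-price trees and the cost of branching on simple sets of columns

Claude

*Autonomous unpublished manuscript*

**Subject Category**

Integer Programming: Branching Schemes, Tree Size, Lower Bounds. Applications: Cutting Stock.

**Abstract**

When a Dantzig-Wolfe master aggregates $K$ identical subsystems, one branches by bounding the number of columns selected from some set. Several families of sets are known to eliminate all fractional solutions. We ask how large a tree each family needs in order to prove optimality, when the data are written in binary and no cutting planes are used. If the sets may fix any number of binary digits of the columns, every bounded master has a tree whose depth is polynomial in the number of digits and in $\log K$. This is an existence result, and the tree may branch on a count that is currently integer. Both the digits and their unlimited number matter. There are cutting stock instances with four item types on which every tree based on hyperplanes, component bounds or arcs of the two standard networks has doubly exponential size. On a second family of cutting stock instances, we obtain nearly matching bounds on the tree size as a function of the number of conditions allowed in a set. There, always choosing a set with the fewest conditions gives a doubly exponential tree, although one branching on a larger set proves optimality.

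## Introduction

Consider an integer program made of at most $K$ identical subsystems, each of which selects a point from a finite set $Q\subseteq\mathbb N^m$. Its Dantzig-Wolfe master is

$$[M]\qquad \min\Big\{\sum_{q\in Q}(c_0+cq)\lambda_q:\ \sum_{q\in Q}(Aq)\lambda_q\ge b,\ \ \sum_{q\in Q}\lambda_q\le K,\ \ \lambda\in\mathbb N^Q\Big\},$$

where the data are integer. The classical example is the cutting stock problem (Gilmore and Gomory 1961), with $m$ item types of widths $w_i$ and demands $d_i$. Its columns are the patterns $Q=\{q\in\mathbb N^m: wq\le W\}$, each pattern costs one roll, and the linking constraints are $\sum_q q\lambda_q\ge d$. Both $|Q|$ and $K$ can be exponential in the length of the input.

For $S\subseteq Q$, call $\lambda(S)=\sum_{q\in S}\lambda_q$ the *count* of $S$. Vanderbeck (2000), extending Vanderbeck and Wolsey (1996), studies the disjunctions

$$\lambda(S)\le\kappa\qquad\text{or}\qquad\lambda(S)\ge\kappa+1,\qquad \kappa\in\mathbb Z,\tag{1}$$

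for four families of sets:

- the columns on one side of a hyperplane;
- the columns $Q(B)$ that satisfy a set $B$ of component bounds;
- the columns $Q(B)$ whose binary expansion agrees with a set $B$ of prescribed digits;
- the columns whose path in a network uses a given arc.

He shows that each family is enough to reach an integer solution. Since every condition in $B$ complicates the pricing problem, he searches for a set $B$ of least cardinality. His experiments indicate that simpler sets can lead to larger trees.

These guarantees concern the elimination of one fractional solution. Our question concerns the whole tree: *do the four families differ in the size of the smallest tree that proves optimality, and how does that size depend on $|B|$?* There is room for a large difference. The decision version of cutting stock is in NP (Eisenbrand and Shmonin 2006), and it is polynomial for fixed $m$ (Goemans and Rothvoss 2020). Yet the evident bounds on the depth of a tree grow with $K$ or with $|Q|$, and so they allow doubly exponential size.

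Lower bounds on branch-and-bound trees go back to Jeroslow (1974). They have been extended to sparse disjunctions by Basu *et al* (2022), and to arbitrary split disjunctions by Dey, Dubey and Molinaro (2023). Those bounds are singly exponential and concern explicitly written programs. For branch-and-price, Vanderbeck (2011) gives a scheme based on nested component bound sets that retains the original pricing oracle. Dey, Molinaro and Xu (2026) bound the tree size from above on random two-stage stochastic programs. For an aggregated master, we know of no earlier depth bound polynomial in $\log K$, and of no earlier doubly exponential lower bound.

In Section 1, we show that the third family, with no limit on $|B|$, always admits a tree of polynomial depth in which pricing keeps its original form. The proof follows a contradiction into one half of the column set at a time. The same principle underlies the theorem of Savitch (1970) and the stabbing planes refutations of Beame *et al* (2018).

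In Section 2, we show that the other schemes admit no such bound. With four item types, branching on convex sets or on arcs of the standard networks can require $2^{\Omega(W^{1/3})}$ leaves. We then give cutting stock instances, indexed by a prime $p$ and an integer $n\ge 2p$, on which the smallest tree with $|B|\le k$ has a size $\tau(k)$ satisfying

$$\big\lfloor (n/10k)^p\big\rfloor\ \le\ \log\tau(k)\ \le\ O(n^2)\,(7n/k)^p\qquad(p\le k\le n).$$

The input length is polynomial in $n$. When $p$ is large, limiting $|B|$ can thus force trees far larger than the *worst* case of the unrestricted scheme. Razborov (2016) found a tradeoff of this kind for tree-like resolution. Logarithms are in base two throughout.

## 1 Trees of Polynomial Depth

A *tree* for $M$ is a finite rooted binary tree with a disjunction (1) at each internal node. The LP of a node is the linear relaxation of $M$, over all the columns, together with the branching constraints on the path to that node. Let $z^*$ be the optimal value of $M$, with $z^*=+\infty$ if $M$ is infeasible. A node is *closed* if its LP has no solution of cost at most $z^*-1$. The tree *solves* $M$ if all its leaves are closed, and its *size* is its number of leaves.

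Every completed run of branch-and-price that uses only the disjunctions (1) produces such a tree, even when it is given an optimal incumbent and rounds up its bounds. As is usual in the study of tree size, we do not require the count in (1) to be fractional at the current LP solution. This strengthens the lower bounds, and Proposition 1 is the only upper bound that uses this freedom.

Let $q'\in\{0,1\}^{m'}$ be the list of binary digits of $q$, where $m'=\sum_i\lceil\log(1+\max_{q\in Q}q_i)\rceil$.

**Proposition 1**
*Every master $M$ is solved by a tree of depth at most $(m'+1)^2\lceil\log(K+1)\rceil$ that branches on sets $Q(B)$ defined by prescribed digits. At each node of this tree, pricing reduces to at most $m'+1$ minimizations of a linear function of $q'$ over $Q$, each with some digits fixed.*

**Proof:**
The *profile* of $\lambda$ in $B$ is the vector $\sum_{q\in Q(B)}\lambda_q(1,q')$. Each of its $m'+1$ entries is the count of a set defined by prescribed digits, and lies in $[0,K]$. By binary search, $(m'+1)\lceil\log(K+1)\rceil$ levels of branching therefore fix the profile to an integer vector. Call an integer vector *realizable in $B$* if it is the profile in $B$ of some $\hat\lambda\in\mathbb N^Q$.

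First fix the profile in $B=\emptyset$. Suppose that it is realized by $\hat\lambda$. Any LP solution at the node has the same cost and the same left-hand sides in $M$ as $\hat\lambda$. Its cost is then at least $z^*$, and the node is closed.

Otherwise, we maintain a set $B$ that prescribes the first $j$ digits and whose profile is fixed and not realizable. If $j<m'$, let $B^0$ and $B^1$ extend $B$ by the two values of digit $j+1$, and fix the profile in $B^0$. The profile in $B^1$ is then fixed too, as a difference of integer vectors. If both were realizable, their sum would be realizable in $B$. So we may replace $B$ by one of $B^0$ and $B^1$.

When $j=m'$, the set $Q(B)$ has at most one column. An LP solution would have an integer weight on it, equal to the first entry of the profile, and would thus show the profile to be realizable. Hence the LP is infeasible. At most $m'+1$ profiles have been fixed along each path, which gives the depth bound.

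For pricing, partition $Q$ into the halves discarded so far and the two halves of the set split most recently. There are at most $m'+1$ parts. On each part, the indicator of every set used on the path is either a constant or a single digit. The reduced cost is therefore affine in $q'$ on each part. ∎

For the cutting stock problem, this tree has singly exponential size, and pricing remains a series of 0-1 knapsack problems. Pricing over nested classes is borrowed from Vanderbeck (2011). Note that the choice between $B^0$ and $B^1$ is itself an integer feasibility question. Proposition 1 therefore bounds the best tree, but does not supply a fast rule for finding it.

Our other upper bounds rely on a simple observation.

**Lemma 2**
*Let $\mathcal S$ be a family of sets such that every solution of the root LP of cost at most $z^*-1$ has a fractional count on some member of $\mathcal S$. At each node that is not closed, take an optimal LP solution and branch on any member with a fractional count $\alpha$, using $\kappa=\lfloor\alpha\rfloor$. The resulting tree solves $M$ and has size at most $(K+1)^{|\mathcal S|}$.*

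**Proof:**
The branching constraints of a node define a box of integer vectors in $\{0,\dots,K\}^{\mathcal S}$. Each branching splits that box into two nonempty boxes. ∎

## 2 Trees of Doubly Exponential Size

The instances of this section are cutting stock problems with $wd=zW$ for an integer $z$. We take $K=z+1$; the lower bounds also hold for any larger $K$. Call a pattern *exact* if $wq=W$. An LP solution of cost at most $z$ satisfies

$$zW\ \ge\ W\sum_q\lambda_q\ \ge\ \sum_q(wq)\lambda_q\ \ge\ wd\ =\ zW.\tag{2}$$

It therefore has cost $z$, uses only exact patterns, and meets every demand with equality. In each instance $z^*=z+1$, so a node is closed precisely when its LP has no such solution.

### 2.1 Branching based on convex sets or on arcs

Let $u\ge1$ be odd, and put $g=2u+1$, $h=2u+3$ and $G=2uh$. Consider the instance

$$W=gG,\qquad w=(G-g,\ G,\ 2g,\ gh),\qquad d=u\,\big(u,\ u+1,\ u(u+2),\ u\big),\qquad z=2u.\tag{3}$$

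Its encoding length is $O(\log u)$, and $W=\Theta(u^3)$. Define two *segments* of patterns by

$$e_t=(2t,\ g-2t,\ t,\ 0),\qquad f_t=(0,\ 0,\ h(u-t),\ 2t),\qquad t=0,\dots,u.$$

**Proposition 3**
*Instance (3) has LP value $z$ and optimal value $z+1$. Moreover:*

*(i) If a tree solves it, and each of its branching sets meets each segment in a (possibly empty) interval of values of $t$, then its size is at least $2^{u/8}$.*

*(ii) Branching on single binary digits, as in Lemma 2, solves it with a tree of size $2^{O(\log^2u)}$, whichever fractional counts are selected.*

We first identify the exact patterns. Their convex hull is a long version of the tetrahedra of Reeve (1957).

**Lemma 4**
*The exact patterns of instance (3) are the $e_t$ and the $f_t$.*

**Proof of Lemma 4**
Substitution shows that these patterns are exact. Conversely, let $wq=W$. Since $\gcd(g,G)=1$, reduction modulo $g$ gives $q_1+q_2=gy$ for some $y\in\mathbb N$. Dividing the equation by $g$, we obtain

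$$Gy-q_1+2q_3+hq_4=G.$$

If $y\ge2$, the left side is at least $(G-g)y>G$, because $G>2g$. If $y=1$, then $2q_3+hq_4=q_1\le g<h$, so $q_4=0$ and $q$ is one of the $e_t$. If $y=0$, then $q_1=q_2=0$ and $2q_3+hq_4=2uh$, so $q_4$ is even and $q$ is one of the $f_t$. ∎

**Proof of Proposition 3**
For $x\in[0,1]^u$, set $x_0=0$ and $x_{u+1}=1$. Let $\lambda[x]$ give both $e_t$ and $f_t$ the weight $\mu_t=1+x_t-x_{t+1}\ge0$. Then

$$\sum_{t=a}^{b}\mu_t=(b-a+1)+x_a-x_{b+1},\qquad \sum_t\mu_t=u,\qquad \sum_t t\mu_t=\frac{u(u-1)}2+\sum_{t=1}^u x_t.\tag{4}$$

When $\sum_{t=1}^u x_t=u/2$, the vector $\lambda[x]$ produces exactly $d$ at cost $z$. Thus $wd=zW$, and the LP value is $z$.

Every exact pattern has $q_1$ even, whereas $d_1=u^2$ is odd. By (2), $z^*>z$. A binary $x$ with $(u-1)/2$ ones gives $z$ rolls that produce $d+(-1,\,1,\,(h-1)/2,\,-1)$. The feasible pattern $(1,0,0,1)$ completes them to a solution, so $z^*=z+1$.

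*(i)* By (4), the count of a branching set in $\lambda[x]$ is an affine function, with integer coefficients, of at most four coordinates of $x$. We can now use the argument for Jeroslow's instance under sparse disjunctions (cf. Basu *et al* 2022). Suppose that the branching constraints of a node hold for $\lambda[x]$ throughout a face of $[0,1]^u$ with $j$ fixed coordinates. We claim that the subtree of this node has at least $2^{(u/2-j)/4}$ leaves.

The claim is trivial if $j>u/2$. If $j<u/2$, the face contains a point with coordinate sum $u/2$, so the node is not a leaf. We use induction on the height of its subtree. Each vertex of the face satisfies one side of the disjunction at the node. If all the vertices satisfy the same side, so does the whole face, and the claim follows from that child. Otherwise, each side is satisfied on a subface with at most $j+4$ fixed coordinates. The two children then supply at least $2\cdot2^{(u/2-j-4)/4}$ leaves. This proves the claim, and (i) is the case of the root with $j=0$.

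*(ii)* In an LP solution of cost $z$, the lowest digit of $q_1$ has count zero. If the other digits of $q_1$ all had integer counts, $d_1$ would be even. So Lemma 2 applies to the family of the $m'=O(\log u)$ single-digit sets, with $K=2u+1$. ∎

**Schemes covered**
Part (i) applies to every set $Q\cap C$ with $C$ convex. This includes single columns, half-spaces, and component bound sets of any cardinality. The exponent is optimal up to a factor $O(\log u)$: the counts of the $u$ sets $\{q:q_1\ge2t\}$, $t=1,\dots,u$, sum to $d_1/2$, so Lemma 2 applies to them.

For arcs, fix any order of the item types, and let $L_i(q)$ be the total width of the types that precede $i$. In the layered dynamic programming network, an arc fixes $L_i(q)$ and $q_i$. This is a convex condition.

In the network of Valério de Carvalho (1999), an arc is a piece of type $i$ starting at a position $a$; exact patterns use no loss arcs. With pieces laid out in the fixed order, a pattern uses this arc when

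$$L_i(q)\le a<L_i(q)+w_iq_i\qquad\text{and}\qquad L_i(q)\equiv a\pmod{w_i}.$$

On a segment, the inequalities define an interval. If $i$ is the first or the last of the types occurring on that segment, the congruence does not depend on $t$. Otherwise the segment is $(e_t)$ and $i$ is the middle one of its three types. For $i=1,2,3$ respectively, the slope of $L_i(e_t)$ is then $\pm2g$ modulo $w_1$, $\pm2g$ modulo $w_2$, and $\pm2G$ modulo $w_3$. These residues have additive orders $G-g$, $G/2$ and $g$, all larger than $u$. So the congruence holds for at most one $t$, and part (i) applies to this network too.

### 2.2 Branching based on a limited number of conditions

In this subsection, a *condition* is either a bound on one component or a prescribed binary digit. The results hold for either kind, and for mixtures of the two.

**The patterns**
Fix a prime $p$ and an integer $n\ge2p$, and let $N=\{1,\dots,n\}$. There are $m=n^2+2n$ item types, and we write $q=(x,y,s)$. The exact patterns will be the nonnegative integer solutions of

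$$\sum_{i\in N}x_i+\sum_{j\in N}y_j=p,\qquad x_i+y_j+s_{ij}=1\quad(i,j\in N).\tag{5}$$

Write these equations as $D_rq=\delta_r$ for $r=0,\dots,n^2$, and let $D_{n^2+1}q=\delta_{n^2+1}$ be their sum. With $\rho=n^2+p+1$, put

$$w=\sum_{r=0}^{n^2+1}\rho^rD_r,\qquad W=\sum_{r=0}^{n^2+1}\rho^r\delta_r.$$

If $wq=W$, then $D_{n^2+1}q<\rho$, because $W<\rho^{n^2+2}$. Hence every $D_rq$ is less than $\rho$, and a comparison of digits in base $\rho$ gives (5). The converse is clear.

For any $T\subseteq N$, let $e_T$ have $x=\mathbf 1_T$ and $y=0$, and let $f_T$ have $x=0$ and $y=\mathbf 1_T$. In both cases take $s_{ij}=1-x_i-y_j$. Note that $e_\emptyset=f_\emptyset$. The set $\mathcal E$ of exact patterns consists of the $e_T$ and $f_T$ with $|T|=p$.

**The demands**
For $U\subseteq N$ with $|U|=2p-1$, let $\theta_U\in\mathbb R^{\mathcal E}$ give weight $1/p$ to $e_T$ and weight $-1/p$ to $f_T$, for each $p$-subset $T$ of $U$. Its other entries are zero. Put

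$$\Gamma=4p\,n^p\,n!,\qquad H=4\cdot3^m(4\Gamma+2),\qquad \Lambda=\Gamma+1+2^{n+1}(2n)!\,H.$$

With $U_0=\{1,\dots,2p-1\}$, define

$$\bar\lambda=\Lambda\mathbf 1+\theta_{U_0}\in\mathbb R^{\mathcal E},\qquad d=\sum_{q\in\mathcal E}\bar\lambda_q\,q,\qquad z=2\Lambda\binom np.\tag{6}$$

Then $wd=zW$ and $\log K=O(n^2)$, and the encoding length is $O(n^4\log n)$. Let $\tau(k)$ be the least size of a tree that solves this instance using sets $Q(B)$ with at most $k$ conditions, and let $\tau(k)=\infty$ if there is no such tree.

**Proposition 5**
*The demands (6) are integer, the LP value is $z$, and the optimal value is $z+1$. Moreover:*

*(i) $\tau(k)\ge2^{\lfloor(n/10k)^p\rfloor}$ for $1\le k\le n$.*

*(ii) $\tau(k)\le(K+1)^{(7n/k)^p}$ for $p\le k\le n$, and $\tau(n)=2$. These upper bounds are achieved by branching only on fractional counts.*

The lower bound comes from moving the fractional part $\theta_U$ away from the sets on which the tree branches, without changing the counts that have already been constrained. We need three lemmas.

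Given $B$, let $I(B)$ contain the indices $i$ for which $B$ has a condition on $x_i$ or on some $s_{ij}$. Similarly, let $J(B)$ contain the indices $j$ for which it has a condition on $y_j$ or on some $s_{ij}$. Each of these sets has at most $|B|$ elements. Say that $B$ *blocks* $V\subseteq N$ if $|V\cap I(B)|\ge p$ or $|V\cap J(B)|\ge p$.

Suppose that $B$ does not block $V$. For $T\subseteq V$, the indicator that $e_T$ satisfies $B$ depends on fewer than $p$ entries of $\mathbf 1_T$. It is therefore a multilinear polynomial in $\mathbf 1_T$, with integer coefficients and degree less than $p$. The same holds for $f_T$. The two polynomials have the same constant term, since $e_\emptyset=f_\emptyset$. We abbreviate $\lambda(Q(B))$ to $\lambda(B)$.

**Lemma 6**
*If $B$ does not block $U$, then $\theta_U(B)$ is an integer.*

**Proof of Lemma 6**
The constant terms of the two polynomials cancel. A monomial of degree $j$, with $1\le j<p$, has sum $\binom{2p-1-j}{p-j}$ over the $p$-subsets of $U$. This number is divisible by $p$, since $2p-1-j\ge p$ while $p-j$ and $p-1$ are both less than $p$. ∎

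This congruence is familiar from a proof of the Erdős–Ginzburg–Ziv theorem (see Alon and Dubiner 1993). The next lemma uses a null design in the sense of Graver and Jurkat (1973). Let $\mathcal L$ be the space of vectors $\nu\in\mathbb R^{\mathcal E}$ for which the $x$ and $y$ components of $\sum_q\nu_qq$ vanish. By (5), adding such a vector to a solution changes neither its cost nor the quantities it produces.

**Lemma 7**
*Let $U$ and $U'$ be $(2p-1)$-subsets of $N$ whose union $V$ has $2p$ elements. There is a vector $\nu\in\mathcal L$ such that $\|\nu\|_1\le n!$, the vector $\theta_U+\nu-\theta_{U'}$ is integer, and $\nu(B)=0$ for every $B$ that does not block $V$.*

**Proof of Lemma 7**
Write $U=R\cup\{a\}$ and $U'=R\cup\{b\}$, and split $R$ into two parts $R_1,R_2$ of size $p-1$. For $0\le i\le p-1$, put

$$\eta_i=(-1)^i\,i!\,(p-1-i)!\,.$$

By Wilson's theorem, $\eta_i\equiv(p-1)!\equiv-1\pmod p$. For each $(p-1)$-subset $T$ of $R$, with $i=|T\cap R_1|$, let $\nu$ give weight $\eta_i/p$ to $e_{T\cup\{a\}}$ and $f_{T\cup\{b\}}$, and weight $-\eta_i/p$ to $e_{T\cup\{b\}}$ and $f_{T\cup\{a\}}$. The congruence shows that $\nu$ differs from $\theta_{U'}-\theta_U$ by an integer vector. Also $\|\nu\|_1\le4(2p-2)!/p!\le n!$.

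It remains to check that every monomial of degree less than $p$ has $\nu$-weighted sum zero, on the $e$ patterns and on the $f$ patterns separately. As $p\ge2$, this also gives $\nu\in\mathcal L$. The check is immediate for a monomial involving an index outside $V$, and for one involving both or neither of $a$ and $b$. For the others we need

$$\sum_{T\supseteq T'}\eta_{|T\cap R_1|}=0\qquad\text{for all }T'\subseteq R\text{ with }|T'|\le p-2,$$

where $T$ runs over the $(p-1)$-subsets of $R$. If $|T'|=p-2$ and $|T'\cap R_1|=i$, the sum is $(p-1-i)\eta_{i+1}+(i+1)\eta_i=0$. For a smaller $T'$, add these equations over its supersets of size $p-2$, which counts each $T$ the same positive number of times. ∎

Call the passage from $U$ to $U'$ in Lemma 7 an *exchange*. Given a family $\mathcal F$ of condition sets, an exchange is *free* if no member of $\mathcal F$ blocks $U\cup U'$. Two $(2p-1)$-sets are *linked* if at most $2p-1$ free exchanges lead from one to the other. A $(2p-1)$-set is *safe* for $\mathcal F$ if it is linked to more than half of all the $(2p-1)$-sets. Safe sets play the role of a haven in graph searching (Seymour and Thomas 1993). A set that is safe for $\mathcal F$ is safe for every subfamily, and every $(2p-1)$-set is safe for the empty family.

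**Lemma 8**
*Let $\mathcal F$ consist of at most $(n/10k)^p$ sets, each with at most $k\le n$ conditions. Then a safe set exists, no member of $\mathcal F$ blocks a safe set, and any two safe sets are joined by at most $4p-2$ free exchanges.*

**Proof of Lemma 8**
A given member of $\mathcal F$ blocks a uniformly random $2p$-set with probability at most $2\binom{2p}p(k/n)^p\le(4k/n)^p$.

Choose two $(2p-1)$-sets independently and uniformly, and pass from the first to the second by exchanging the elements in which they differ, in random order. By symmetry, the union in each exchange is a uniformly random $2p$-set, conditional on that exchange taking place. So the two sets fail to be linked with probability at most $(2p-1)(2/5)^p<1/2$. By averaging, some set is safe.

A safe set is linked to a set other than itself. It is thus contained in an unblocked $2p$-set, and is itself unblocked. Finally, any two safe sets are linked to a common set. ∎

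**Proof of Proposition 5**

*The optimal value.* A single condition blocks no set, so Lemma 6 shows that $d$ is integer. The LP value is $z$, by (2) and (6). In any LP solution of cost $z$, the total weight of the $e$ patterns is

$$\frac1p\sum_id_{x_i}=\Lambda\binom np+\frac1p\binom{2p-1}{p}.\tag{7}$$

This is fractional, because $\binom{2p-1}p\equiv1\pmod p$. Hence $z^*>z$.

To see that $z+1$ rolls suffice, write $\sum_id_{x_i}=pa+1$, so that $\sum_jd_{y_j}=p(z-a)-1$. Add one unit to $d_{x_1},\dots,d_{x_{p-1}}$ and to $d_{y_1}$. The two vectors now have sums $p(a+1)$ and $p(z-a)$. Their entries are at most $\Lambda\binom{n-1}{p-1}+4^p+1$, which is less than both $a+1$ and $z-a$.

A nonnegative integer vector with sum $pr$ and entries at most $r$ is a sum of $r$ incidence vectors of $p$-sets: list the indices in order, with multiplicity, and deal them out cyclically. We thus obtain $z+1$ exact patterns. By (5), the only pieces missing are one of type $s_{i1}$ for each $i<p$. Each of them can replace the surplus piece of type $x_i$, which is wider.

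*Proof of (ii).* By (7), the set defined by the $n$ conditions $x_i=0$ has the same fractional count in every LP solution of cost $z$. One branching on it closes both children, so $\tau(n)=2$. (On exact patterns, $x_i=0$ can be expressed by one bound or by one digit.)

For $p\le k\le n$, partition $N$ into $\beta=\lceil n/\lfloor k/p\rfloor\rceil$ blocks of size at most $\lfloor k/p\rfloor$. Then $p\le\beta\le5pn/(2k)$. For each collection of at most $p$ blocks, take the set of patterns with $x=0$ on those blocks. Each such set has at most $k$ conditions, and there are at most $(\mathrm e\beta/p)^p\le(7n/k)^p$ of them.

Let $o_l$ indicate that $x$ is nonzero on block $l$. An exact pattern occupies at most $p$ blocks, so inclusion-exclusion gives, on $\mathcal E$,

$$\mathbf 1[x\ne0]=\sum_{1\le|P|\le p}(-1)^{|P|+1}\prod_{l\in P}o_l,$$

where $P$ runs over collections of blocks. The right side is an integer combination of the indicators of our sets. Since (7) is fractional, one of these sets has a fractional count, and Lemma 2 applies.

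*Proof of (i).* Let $\Delta=\lfloor(n/10k)^p\rfloor$, which we may assume to be positive. Consider a tree that solves the instance with at most $k$ conditions per set. All the vectors below are supported on $\mathcal E$, so we identify condition sets that select the same exact patterns. Exact patterns are binary, so at most $3^m$ nonempty sets can occur.

The space $\mathcal L$ is defined by $2n$ equations with 0-1 coefficients. By Cramer's rule, it has a basis $\nu^1,\dots,\nu^r$ of integer vectors with entries at most $(2n)!$ in absolute value, where $r\le2^{n+1}$. For $\xi\in\{1,\dots,H\}^r$, put

$$\lambda^\xi=\bar\lambda+\sum_{j=1}^r\xi_j\nu^j.$$

Call a vector *near* if it belongs to $\lambda^\xi+\mathcal L$ and is within $\ell_1$-distance $\Gamma$ of $\lambda^\xi$. Every entry of $\lambda^\xi$ is at least $\Gamma$, so every near vector is a solution of the root LP of cost $z$.

For each $\xi$ we walk down the tree, maintaining a vector $\lambda$, a set $U$ and a family $\mathcal F$ with the following properties.

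(a) $\lambda\in\lambda^\xi+\mathcal L$ and $\|\lambda-\lambda^\xi\|_1\le4p\,n!\,|\mathcal F|$. The vector $\lambda-\theta_U$ is integer, and $U$ is safe for $\mathcal F$.

(b) The counts of the members of $\mathcal F$ are linearly independent as functions on $\mathcal L$.

(c) Every near vector with the same counts as $\lambda$ on $\mathcal F$ satisfies the branching constraints of the current node.

We start at the root with $(\lambda^\xi,U_0,\emptyset)$, and stop when $|\mathcal F|=\Delta$. Since $\Delta\le n^p$, the vector $\lambda$ is always near. By (c), the current node is therefore never a leaf. Let it branch on $B$ with threshold $\kappa$.

If $\lambda^\xi(B)\le\kappa-\Gamma$ or $\lambda^\xi(B)\ge\kappa+1+\Gamma$, all near vectors satisfy the same side of the disjunction. We move to that child and change nothing else. Suppose instead that

$$\kappa-\Gamma<\lambda^\xi(B)<\kappa+1+\Gamma.\tag{8}$$

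By Lemma 8, some $U'$ is safe for $\mathcal F\cup\{B\}$. Both $U$ and $U'$ are safe for $\mathcal F$, so they are joined by at most $4p-2$ exchanges that are free for $\mathcal F$. Add the corresponding vectors of Lemma 7 to $\lambda$. The result $\lambda'$ has the same counts as $\lambda$ on $\mathcal F$, and $\lambda'-\theta_{U'}$ is integer. As $B$ does not block $U'$, Lemma 6 shows that $\lambda'(B)$ is an integer. There are two cases.

- *The count of $B$ is, on $\mathcal L$, a linear combination of the counts of the members of $\mathcal F$.* Then every vector considered in (c) gives $B$ the same count, and this count is the integer $\lambda'(B)$. We keep $(\lambda,U,\mathcal F)$ and move to the child that this count satisfies.
- *It is not.* We replace $(\lambda,U,\mathcal F)$ by $(\lambda',U',\mathcal F\cup\{B\})$ and move to the child that $\lambda'$ satisfies.

Properties (a)–(c) are preserved in both cases. The tree is finite, so the walk stops at some node $v$ with $|\mathcal F|=\Delta$.

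We now bound the number of vectors $\xi$ that give a particular pair $(v,\mathcal F)$. Take $B\in\mathcal F$. Suppose that the walk followed the branch $\lambda(B)\le\kappa$ when $B$ was added, and let $\kappa'$ be the least upper bound imposed on the count of $B$ along the path to $v$. By (8) and (c), the final vector $\lambda$ satisfies

$$\lambda^\xi(B)-\Gamma\le\lambda(B)\le\kappa'\le\kappa<\lambda^\xi(B)+\Gamma.$$

If the walk followed the other branch, the same argument applies to the greatest lower bound. Thus $\lambda^\xi(B)$ is within $\Gamma$ of one of two numbers that depend only on $v$ and $B$. Since $\lambda^\xi(B)-\bar\lambda(B)$ is an integer, at most $4\Gamma+2$ values of $\lambda^\xi(B)$ are possible.

By (b), the matrix $(\nu^j(B))_{B\in\mathcal F,\,j\le r}$ has a nonsingular $\Delta\times\Delta$ submatrix. So $\xi$ is determined by its $r-\Delta$ other coordinates together with the $\Delta$ values $\lambda^\xi(B)$. At most $(4\Gamma+2)^\Delta H^{r-\Delta}$ vectors $\xi$ therefore give the pair $(v,\mathcal F)$. There are at most $3^{m\Delta}$ families $\mathcal F$, so the number of nodes is at least

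$$\Big(\frac{H}{3^m(4\Gamma+2)}\Big)^\Delta=4^\Delta.$$

More than half of the nodes are leaves, and so the size is at least $2^\Delta$. ∎

**Choosing a set of least cardinality**
The tradeoff applies directly to the selection rule suggested by Vanderbeck (2000).

**Corollary 9**
*Take $n=20p$ in the above instance, so that there are $O(p^2)$ item types. Consider any branch-and-price algorithm without cutting planes that always branches on a set $Q(B)$ of least cardinality $|B|$ among those with a fractional count. Its tree has at least $2^{2^p}$ leaves, although a single branching with $|B|=20p$ solves the instance.*

**Proof:**
Truncate the final tree at its closed nodes. Every remaining internal node has LP value $z$. By the proof of Proposition 5(ii), its LP solution has a fractional count on some set with at most $p$ conditions. The truncated tree therefore uses only such sets, and Proposition 5(i) applies with $k=p$. ∎

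## 3 Further Remarks

The lower bounds also cover multiway branching into children $\lambda(S_j)\ge L_j$, with sets $S_j$ from the same families, provided that imposing all the reverse inequalities $\lambda(S_j)\le L_j-1$ makes the node LP infeasible. Such a branching can be replaced by a chain of disjunctions (1), which at most doubles the size of the tree. Branching on aggregated variables $\sum_q(\gamma q)\lambda_q$, with $\gamma$ integer, is of no help on our instances. By (2), these variables take the integer value $\gamma d$ at every solution of cost $z$.

The bounds do not cover cutting planes. For example, the rounding inequality $\sum_q\lceil q_1/2\rceil\lambda_q\ge\lceil d_1/2\rceil$ closes the root of instance (3). Nor do they cover schemes that merge items and so change the column space, such as that of da Silva and Schouery (2023).

The cardinality of $B$ is an imperfect measure of the burden placed on the subproblem. The sets of Proposition 1 can have up to $m'$ conditions, yet they leave the form of the pricing problem unchanged because they are organized along a nested sequence. Sets of least cardinality, by Corollary 9, can make the tree doubly exponential. We leave open whether some polynomial-time rule, branching only on counts that are fractional at the current LP solution, guarantees a singly exponential tree.
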